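# A Tight Logarithmic Rate for Sample Average Control of Large Sparse Assemble-to-order Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sample average approximation (SAA) for discounted assemble-to-order (ATO) control as the number of products grows. Yu, Cai, Wang and Deng bound the optimality gap of their damped SAA algorithm by $\tilde O(p^2M^{-1/2})$, for dimension $p$ and sample size $M$. We determine how far this guarantee can be improved for sparse systems, in which each product uses a bounded number of components and each component serves a bounded number of products. Lead times and demands are bounded, cost rates are bounded above and below, the discount factor is fixed, and the system starts empty. When these bounds are sufficiently large constants, the worst-case expected gap per product of exactly solved SAA, over systems of all sizes, is $\Theta(1/\log M)$. Accuracy $\epsilon$ per product therefore takes $e^{\Theta(1/\epsilon)}$ samples, whereas the demand mean takes $O(\epsilon^{-2})$. On the same class, the factor $p^2$ can be lowered to $p^{3/2}$ and to no smaller power. The upper bound rests on a locality property of the infinite-horizon value function. The lower bounds embed locally decodable codes in the bill of materials.

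## 1 Introduction

An assemble-to-order (ATO) manufacturer stocks components and builds products once demand is known. When the demand distribution is unknown, the most direct approach is to substitute the empirical distribution of $M$ observations and solve the resulting control problem. Yu, Cai, Wang and Deng [12] carry this out with their Convex Fitted Q-Iteration (CFQI) algorithm. They bound its optimality gap by $\tilde O(p^2M^{-1/2})$ plus a regression error, and they compare this rate with that of estimating the mean demand.

In a sparse system the optimal cost is $O(p)$, so this bound is informative only when $M$ exceeds roughly $p^2$. The mean demand, in contrast, is estimated with error $O(M^{-1/2})$ per product at every system size. This leaves two questions.

1. **Size-free accuracy:** Does the gap per product tend to zero uniformly in the size of the system, and at what rate?
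2. **Dependence on dimension:** What is the smallest power of $p$ that can accompany $M^{-1/2}$?

**Our Contributions.** We answer both questions for the sparse systems of Definition 1, with a sufficiently large sparsity constant, a fixed discount factor and an empty initial state.

First, we prove that the expected gap per product is $O(1/\log M)$ plus the optimization error per product. This holds for any number of products, non-identical lead times, and arbitrary dependence among the demands within a period. The proof approximates the optimal value function by a sum of functions of small neighborhoods in the bill of materials.

Second, we construct systems that attain this rate when the sample problem is solved accurately enough. They have unit lead times and demands in $\{2,3\}$. The harmful order is the unique optimum of the sample problem, so no tie-breaking rule avoids it. These systems are exponentially large in $M$. A second family, of size arbitrarily close to linear in $M$, still loses an inverse power of $\log M$ per product. It shows that the answer to the second question is $3/2$.

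The closest earlier work concerns static stochastic convex optimization. Shalev-Shwartz et al. [10] showed that empirical minimizers can overfit in high dimension. Feldman [6] obtained this in linear dimension using error-correcting codes, and Carmon et al. [3] proved the matching upper bound. Burla and Livni [2] made the overfitting minimizer unique in linear dimension by recording the sample in one block of variables and linking that block to a codeword. Our construction has the same architecture. Entropy-free upper bounds are known for strongly convex or regularized SAA [8, 10].

The losses in those lower bounds may couple all coordinates, and the excess risk is a constant. Theorem 2 shows that this cannot happen in a sparse ATO system, even without regularization. To our knowledge, the intermediate rate $1/\log M$ is new.

## 2 Sparse ATO Systems and Their SAA Policies

We use the model of [12], with $m$ products, $n$ components, bill of materials (BOM) $A\in\mathbb R_+^{m\times n}$ and lead times $L_j\ge1$. A state $s=(x,\tilde u,R)\in\mathcal S$ lists the nonnegative inventory, backlog and pipeline. An action $a=(y,z)\ge0$ lists assembly and order quantities. The action is feasible when the *leftover*
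$$\ell=(x-A^\top y,\ \tilde u-y)$$
is nonnegative. It costs $\mathbf c^\top\ell$, where $\mathbf c=(h,b)$ contains the holding and backlog rates.

For a damping factor $\alpha$, put $\bar\alpha=1-\alpha$. The next state satisfies
$$x'=\bar\alpha(x-A^\top y)+Re_1,\qquad \tilde u'=\bar\alpha(\tilde u-y)+d .$$
The pipeline advances one slot and $z_j$ enters slot $L_j$, so an order chosen in period $t$ is on hand in period $t+L_j+1$. Demands are i.i.d. over time with distribution $F$, and costs are discounted by $\gamma\in(0,1)$. The real system has $\alpha=0$ and optimal value $V^*(s;F)$. We write $p$ for the dimension of $(s,a)$.

**Definition 1 (Sparse Instance).** For an integer $\Delta\ge1$, an instance is *$\Delta$-sparse* if:

- $A$ is a 0–1 matrix with between 1 and $\Delta$ ones in every row and column;
- all lead times and cost rates lie in $[1,\Delta]$;
- $F$ is supported on $[0,\Delta]^m$.

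Throughout, $C$ and $M_0$ denote positive constants that depend only on $(\Delta,\gamma)$. We have $m\le p\le Cm$, and the policy that does nothing gives $V^*(0;F)\le Cm$.

Let $V_\alpha(\cdot;G)$ and $Q_\alpha(\cdot;G)$ be the optimal value and action-value functions under damping $\alpha$, demand distribution $G$ and an order cap $z_j\le\bar z$. Let $\widehat F$ be the empirical distribution of $M$ independent observations from $F$.

**Definition 2 (SAA Policy).** Fix $0\le\alpha\le M^{-1/2}$ and $\sqrt M\le\bar z\le\infty$. Let $\xi$ be a measurable feasible decision rule such that
$$Q_\alpha(s,\xi(s);\widehat F)\le V_\alpha(s;\widehat F)+\varepsilon\quad\text{for all }s.$$
The associated *$\varepsilon$-SAA policy* $\hat\pi$ runs $\xi$ on a damped copy of the system fed by the real demands, and takes the same actions in the real system. Its gap is
$$\mathrm{Gap}=V^{\hat\pi}(0;F)-V^*(0;F).$$

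Plain SAA is the case $\alpha=\varepsilon=0$, $\bar z=\infty$. CFQI, run with demand bound $\Delta$ and the parameters of [12, Theorem 3], returns an $\varepsilon$-SAA policy. There $\varepsilon$ is twice the uniform error of the last iterate, and it tends to zero as the regression error vanishes and the number of iterations grows. The assembly cap in [12] is implied by feasibility on the state space used there.

The real leftover in period $t$ is $\ell_t+\alpha\sum_{t'<t}\ell_{t'}$, where $\ell_t$ is the leftover of the damped copy. As in [12, Lemma 8], it follows that
$$V^{\hat\pi}(0;F)=\Big(1+\frac{\alpha\gamma}{1-\gamma}\Big)V^\xi_\alpha(0;F),\tag{1}$$
where $V_\alpha^\xi$ is the cost of $\xi$ in the damped system.

## 3 Theoretical Guarantees and Matching Lower Bounds

The *BOM graph* joins each product to its components. Each state coordinate belongs to one of its $m+n$ nodes. Put $\mathcal S_U=\{s\in\mathcal S:\|s\|_\infty\le U\}$.

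**Theorem 1 (Locality).** *Take a $\Delta$-sparse instance, $\alpha\in[0,1/2]$, any order cap, $U\ge1$ and an integer $r\ge1$. There are functions $v_i$ on $\mathcal S_U$, one for each node, such that*
$$\Big|V_\alpha(s;F)-\sum_i v_i(s)\Big|\le \frac{CU^2m}{r}\qquad\text{for all }s\in\mathcal S_U .$$
*Each $v_i$ depends only on the nodes within distance $2r+1$ of $i$. It is bounded by $CU$ and is $C3^r$-Lipschitz in the Euclidean norm.*

Local approximation is familiar for static packing and covering programs [7]. Theorem 1 provides it for an infinite-horizon stochastic control problem. A sample of size $M$ suffices to learn neighborhoods of radius proportional to $\log M$, which leads to the next result.

**Theorem 2 (Upper Bound).** *For every $\Delta$-sparse instance, every $M\ge M_0$ and every $\varepsilon$-SAA policy,*
$$\mathbb E[\mathrm{Gap}]\le Cm\min\Big\{\frac1{\log M},\ \sqrt{\frac{m\log M}{M}}\Big\}+C\varepsilon .$$

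The second term in the minimum comes from a standard covering argument, and its order already appears in [12, Lemma 7]. Our main result shows that the first term is sharp, as is the exponent of $m$ in the second.

**Theorem 3 (Lower Bounds).** *There is an absolute constant $\Delta_0$ such that the following holds for every $\gamma\in(0,1)$.*

*(i) For every sufficiently large $M$, there is a $\Delta_0$-sparse instance with $m=e^{O(M)}$ on which*
$$\mathrm{Gap}\ge \frac{m}{C\log M}.$$

*(ii) For every integer $j\ge1$, there is a constant $C_j$, depending only on $j$ and $\gamma$, such that for infinitely many $M$ some $\Delta_0$-sparse instance satisfies*
$$M\le m\le C_jM^{1+1/j}(\log M)^{j+2}\qquad\text{and}\qquad \mathrm{Gap}\ge\frac{m}{C_j(\log M)^{j+2}}.$$

*The instances have unit lead times and demands in $\{2,3\}^m$. For any $\alpha$ and $\bar z$ allowed by Definition 2, each gap bound holds with probability at least $1/3$, simultaneously for all $\varepsilon$-SAA policies with $0\le\varepsilon\le\varepsilon_0$. The threshold $\varepsilon_0>0$ depends on the instance, $\alpha$ and $\gamma$.*

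Since $V^*(0;F)\le Cm$, these bounds also hold, up to constants, for the gap relative to the optimal cost.

**Corollary 1.** *Fix $\Delta\ge\Delta_0$ and $\gamma$.*

*(i) The supremum of $\mathbb E[\mathrm{Gap}]/m$ over $\Delta$-sparse instances and $0$-SAA policies is $\Theta(1/\log M)$.*

*(ii) Let $\theta_2\in(0,1/2]$, and consider the guarantee*
$$\mathbb P\Big(\mathrm{Gap}\le \frac{V^*(0;F)}{\sqrt M}+C'\varepsilon+C'\frac{p^{\theta_1}}{M^{\theta_2}}\log^{C'}(pM)\Big)\ge\frac34 .$$
*It holds with some constant $C'$ for all $\Delta$-sparse instances, all $M\ge M_0$ and all $\varepsilon$-SAA policies if and only if $\theta_1\ge1+\theta_2$.*

## 4 The Hard Systems

Our systems simulate Boolean circuits. A spike in demand creates component shortages, and the cheapest way to absorb them is to backlog products that spell out a consistent computation. The pattern of the spike sets the circuit's switches. Order-up-to levels act as stored bits.

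Each system has three parts.

- **Memory.** There are about $M$ possible spikes, called queries, with one stored bit $v_k$ for each. The sample problem sets $v_k=1$ exactly when query $k$ is absent from the data.
- **Encoder.** The remaining stored bits must form a codeword for $v$.
- **Decoder.** When query $k$ occurs, many disjoint checks recover $v_k$ from the codeword. Each check that recovers 1 causes extra cost.

The checks never fail on the sample, and all of them fail on a new query. The loss per product is therefore proportional to the number of checks divided by the number of gates.

We use the Hadamard code, which needs two bits per check. Its symmetries bring the right pairs together in $O(\log M)$ layers of switches, although the codeword has exponential length. This gives the rate $1/\log M$. Reed–Muller codes give the smaller systems.

## 5 Conclusion

On sparse ATO systems, accurately solved SAA is consistent per product uniformly in the system size, but its worst-case rate is only $1/\log M$. The guarantee of [12] improves to $\tilde O(p^{3/2}M^{-1/2})$ on this class, and the exponent $3/2$ is optimal. Our lower bounds concern SAA with a very small optimization error. They do not restrict regularized or early-stopped learners.

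## References

[1] D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Athena Scientific, 1996.

[2] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[3] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[4] M. Doğru, M. Reiman, and Q. Wang. A stochastic programming based inventory policy for assemble-to-order systems with application to the W model. *Operations Research*, 58(4), 2010.

[5] J. Feldman, M. Wainwright, and D. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51(3), 2005.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

[7] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In *SODA*, 2006.

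[8] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[9] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

[10] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

[11] S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 6(3), 2012.

[12] L. Yu, Z. Cai, Z. Wang, and T. Deng. A near-optimal control policy for data-driven assemble-to-order systems. In *NeurIPS Workshop MLxOR*, 2025.

# Appendix

## A Formulation of the Hard Systems

**Definition 3 (Query Scheme).** A *scheme with $N$ queries and $W$ outputs* consists of two acyclic Boolean circuits.

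- The *encoder* maps $v\in\{0,1\}^N$ to a codeword $\mathsf E(v)$. Its gates have at most two input wires and two output wires.
- The *decoder* reads the codeword. Each of its gates is a two-input XOR or a switch, which passes two inputs to two outputs either straight or crossed. Each codeword bit and each gate output is used exactly once.

For every $k\in[N]$ there must be a switch setting under which all $W$ decoder outputs equal $v_k$, for every $v$. The *size* of the scheme is its total number of gates and wires.

**The network.** We turn a scheme into a network in which each gate has at most three *modes*. Each mode allows certain binary labelings of the gate's wires. An encoder or XOR gate has one mode and a switch has two, and these modes allow exactly the correct computations. An *inner wire* has a tail gate and a head gate. A *stock wire* has only a head. We add three kinds of gates.

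1. A *memory gate* $g_k$ has a stock wire $e_k$ and an output wire, which is the encoder's $k$th input. Mode *read* allows equal labels. Mode *reset* allows only $(0,0)$. Mode *set* allows all labelings, and those with stock label 0 are *marked*.
2. A *comparator* for each codeword bit joins a stock wire, the encoder's output wire and the decoder's input wire. Its only mode requires the three labels to agree.
3. A *terminal* receives each decoder output. Mode *test* allows only label 0. Mode *idle* allows both labels.

**The BOM.** There is a component $(g,\sigma)$ for each gate $g$ and each of its modes $\sigma$. There are two components $(e,0)$ and $(e,1)$ for each wire $e$. Components of stock wires are called *stock components*, and all others are *inner*.

Every component has a *single product* that uses it alone. Every labeling $\lambda$ allowed at $g$ in mode $\sigma$ gives a *gate product*, which uses one unit of each of the following:

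- the component $(g,\sigma)$;
- the component $(e,\lambda_e)$ for each wire $e$ with tail $g$;
- the component $(e,1-\lambda_e)$ for each wire $e$ with head $g$.

Using one variable per allowed local labeling is the device of linear programming decoding [5].

**The costs.** Let $K$ be the absolute constant fixed in Lemma 4.

| Item | Cost rate |
|---|---|
| Holding a stock component | $K$ |
| Backlog of its single product | $9K$ |
| Holding an inner component | $3K^2$ |
| Backlog of its single product | $3K^2$ |
| Backlog of an unmarked gate product | $K^2$ |
| Backlog of a marked gate product | $K^2+1$ |

**The demands.** There are scenarios $\omega\in\{0,\star\}\cup[N]$. Each nonzero scenario selects a mode at every gate.

- Scenario $k\in[N]$ selects *reset* at $g_k$, *read* at the other memory gates, the switch setting for $k$, and *test* at all terminals.
- Scenario $\star$ selects *set* at all memory gates, straight switches, and *idle* at all terminals.

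For $\omega\ne0$, let $\zeta^\omega\in\{0,1\}^n$ equal 1 exactly on the wire components and the selected mode components. Let $\zeta^0=0$. In scenario $\omega$, each gate product has demand 2, and the single product of component $j$ has demand $2+\zeta_j^\omega$. For $M\le N\le2M$, take
$$F(0)=\frac45,\qquad F(\star)=\frac1M,\qquad F(k)=\frac1N\Big(\frac15-\frac1M\Big).$$

All lead times are 1. Every gate has at most four wires, so the instance is $\Delta_0$-sparse for an absolute constant $\Delta_0$. Moreover $m\ge N$, and $m$ is within absolute constant factors of the size of the scheme.

For $v\in\{0,1\}^N$, assign the bits $v$ to the memory stock wires and the bits $\mathsf E(v)$ to the comparator stock wires. Define $S^v\in\{0,1\}^n$ by setting $S^v_{e,i}=1$ when stock wire $e$ is assigned bit $i$, and setting all other entries to 0.

## B Proofs

### B.1 Preliminary

In this section $\alpha\in[0,1/2]$, the cap is arbitrary, and $G$ is any distribution on $[0,\Delta]^m$. A *plan* is a nonnegative action process that is adapted to the demands and respects the cap. It need not be feasible, and the linear dynamics still define its leftovers $\ell_t$. With $\kappa=\Delta^2(\Delta+1)/(1-\gamma)$, put
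$$\Phi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\mathbf c^\top\ell_t+\kappa\|\ell_t^-\|_1\big].$$
Every summand is nonnegative. The next proof cuts back assembly in the same spirit as [12, Lemmas 4 and 5].

**Lemma 1 (Exact Penalty).** *We have $V_\alpha(s;G)=\inf_a\Phi(s,a)$, where $a$ ranges over plans. Consequently $V_\alpha(\cdot;G)$ is $L_v$-Lipschitz in $\|\cdot\|_1$, with $L_v=(\Delta+\kappa)/(1-\gamma)$.*

*Proof.* On feasible plans, $\Phi$ is the true cost. Given any plan, keep its orders and replace its assembly quantities by
$$y'_{t,i}=\Big(y_{t,i}-\ell_{t,i}^--\sum_{j:A_{ij}=1}\ell_{t,j}^-\Big)^+ .$$
Since $y'\le y$, the new state dominates the old one in every period.

Suppose inductively that the new state is nonnegative. For a component $j$, either none of its products is assembled, or one of them has been reduced by at least $\ell_{t,j}^-$. In both cases the new leftover of $j$ is nonnegative. The same reasoning applies to each backlog coordinate, so the new plan is feasible.

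We have $\|y_t-y'_t\|_1\le\Delta\|\ell_t^-\|_1$. Each unit withheld in period $t$ adds at most $\gamma^t\Delta(\Delta+1)/(1-\gamma)$ to the discounted cost. The new plan therefore costs at most $\Phi(s,a)$.

Finally, for a fixed plan, replacing $s$ by $s'$ changes each $\ell_t$ by at most $\|s-s'\|_1$ in $\|\cdot\|_1$. This gives the Lipschitz bound. □

**Lemma 2 (Bounded Orders).** *There is a constant $C_1\ge1$, depending only on $(\Delta,\gamma)$, with the following property. Suppose $\|\tilde u\|_\infty\le U$ with $U\ge1$. Let $(y,z)$ be feasible, and put $z_j^\circ=\min\{z_j,C_1U\}$. Then*
$$Q_\alpha(s,y,z;G)\ge Q_\alpha(s,y,z^\circ;G)+\tfrac12\gamma^{\Delta+1}\|z-z^\circ\|_1 .$$

*Proof.* Choose $T\ge\Delta+2$ with $\gamma^TL_v\le\gamma^{\Delta+1}/2$, and put $C_1=2^T\Delta(1+T\Delta)$. Take any feasible continuation of $(y,z)$. It uses at most $\Delta(U+T\Delta)$ units of any component before period $T$. An order of size $C_1U$ covers this amount even after $T$ periods of damping. The same actions therefore remain feasible before period $T$ when $z$ is replaced by $z^\circ$.

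The replacement saves at least $\gamma^{\Delta+1}\|z-z^\circ\|_1$ in holding cost. It changes the state in period $T$ by at most $\|z-z^\circ\|_1$ in $\|\cdot\|_1$, which raises the discounted optimal continuation cost by at most $\gamma^TL_v\|z-z^\circ\|_1$. □

By Lemma 2 and continuity, minimizing actions exist. With nonnegative costs, the Bellman equation holds and a measurable minimizing rule is optimal [1, Chapter 9].

Write $s_{t+1}=w_t+d_{t+1}$, where $w_t$ is the next state before demand is added to the backlog. Start in $\mathcal S_U$ and follow an optimal rule for any $G$. Lemma 2 shows that along every demand path in $[0,\Delta]^m$,
$$\|a_t\|_\infty\le C_1(U+\Delta t),\qquad s_t,\,w_t\in\mathcal S_{CU(1+t)^2}.\tag{2}$$

### B.2 The Locality Arguments

*Proof of Theorem 1.* Let $\mathcal H$ be the Hilbert space of adapted $\mathbb R^{m+n}$-valued processes with inner product $\sum_t\gamma^t\mathbb E[a_t^\top a'_t]$. Index both actions and leftovers by the nodes of the BOM graph. The leftover process has the form
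$$\ell(a)=\mathsf Ka+\mathsf Bs+\mathsf g,\qquad (\mathsf Ka)_t=\sum_{k\le t}K_ka_{t-k}.$$
Here $\mathsf g$ is the contribution of the demands, and $\mathsf B$ acts node by node with $\|\mathsf Bs\|\le C\|s\|_2$.

Each matrix $K_k$ couples only equal or adjacent nodes, and its absolute row and column sums are at most $\Delta+1$. A delay of $k$ periods has norm $\gamma^{k/2}$ on $\mathcal H$. Hence
$$\|\mathsf K\|\le\Lambda:=\frac{\Delta+1}{1-\sqrt\gamma}.$$
The adjoint is $(\mathsf K^*\psi)_t=\sum_k\gamma^kK_k^\top\mathbb E_t[\psi_{t+k}]$, and it also couples only equal or adjacent nodes.

Let $\mathcal X$ be the set of plans satisfying the action bound in (2), and let
$$\mathcal Y=\{\psi\in\mathcal H:\mathbf c-\kappa\mathbf 1\le\psi_t\le\mathbf c\text{ for all }t\}.$$
Put $\mathcal L(a,\psi)=\langle\psi,\ell(a)\rangle$. By Lemma 1 and (2), for $s\in\mathcal S_U$,
$$\Phi(s,a)=\max_{\psi\in\mathcal Y}\mathcal L(a,\psi),\qquad V_\alpha(s;F)=\min_{a\in\mathcal X}\Phi(s,a).$$
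The set $\mathcal X\times\mathcal Y$ has squared diameter at most $CU^2m$. The projection $\Pi$ onto it clips each coordinate separately.

We apply the extragradient method, with the analysis of [9]. For $o=(a,\psi)$, put $\mathsf M(o)=(\mathsf K^*\psi,-\ell(a))$. This map is $\Lambda$-Lipschitz. Starting from $o_0=(0,\mathbf c)$, define
$$o_k'=\Pi\big(o_k-\mathsf M(o_k)/\Lambda\big),\qquad o_{k+1}=\Pi\big(o_k-\mathsf M(o_k')/\Lambda\big).$$
For every $o\in\mathcal X\times\mathcal Y$, the two projection inequalities and the Lipschitz bound give
$$\begin{aligned}
\tfrac2\Lambda\langle \mathsf M(o'_k),o_{k+1}-o\rangle&\le\|o_k-o\|^2-\|o_{k+1}-o\|^2-\|o_{k+1}-o_k\|^2,\\
\tfrac2\Lambda\langle \mathsf M(o_k),o'_k-o_{k+1}\rangle&\le\|o_{k+1}-o_k\|^2-\|o'_k-o_{k+1}\|^2-\|o'_k-o_k\|^2,\\
\tfrac2\Lambda\langle \mathsf M(o_k')-\mathsf M(o_k),o'_k-o_{k+1}\rangle&\le\|o'_k-o_{k+1}\|^2+\|o'_k-o_k\|^2 .
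\end{aligned}$$
Their sum is
$$\mathcal L(a_k',\psi)-\mathcal L(a,\psi_k')\le\tfrac\Lambda2\big(\|o_k-o\|^2-\|o_{k+1}-o\|^2\big).$$
Average over $k<r$, take $a$ optimal, and maximize over $\psi$. The average $\bar a$ of $a'_0,\dots,a'_{r-1}$ then satisfies
$$0\le\Phi(s,\bar a)-V_\alpha(s;F)\le CU^2m/r .$$

Define
$$v_i(s)=\sum_t\gamma^t\,\mathbb E\big[\mathbf c_i\,\ell_{t,i}(\bar a)+\kappa\,\ell_{t,i}(\bar a)^-\big].$$
These functions sum to $\Phi(s,\bar a)$. They are bounded by $CU$ because $|\ell_{t,i}(\bar a)|\le CU(1+t)^2$.

Each iteration spreads the dependence on $s$ across at most two edges, and forming $\ell(\bar a)$ adds one more. Finally, the iterates $\tilde o_k$ for another initial state $\tilde s$ satisfy
$$\|o_{k+1}-\tilde o_{k+1}\|\le3\|o_k-\tilde o_k\|+C\|s-\tilde s\|_2,$$
which gives the Lipschitz bound. □

### B.3 Proof of Theorem 2

Write $V,Q$ for the damped optimal functions under $F$, and $\widehat V,\widehat Q$ for those under $\widehat F$. Let $\eta$ be the minimum in the statement of the theorem. Define
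$$\mathrm{err}(w)=\mathbb E_FV(w+d)-\mathbb E_{\widehat F}V(w+d),\qquad \mathcal E(U)=\sup_{w\in\mathcal S_U}|\mathrm{err}(w)|.$$

**Step 1: uniform deviation.** Suppose a fixed function $v$ on $\mathcal S_{U+\Delta}$ depends on $k$ coordinates and is bounded by $B$. Suppose also that it changes by at most $B/M$ when each coordinate moves by at most $U/H$, for an integer $H\ge1$. Hoeffding's inequality on a grid of $(H+1)^k$ points gives
$$\mathbb E\sup_{w\in\mathcal S_U}\big|\mathbb E_Fv(w+d)-\mathbb E_{\widehat F}v(w+d)\big|\le CB\sqrt{k\log(2H)/M}.\tag{3}$$

Apply Theorem 1 on $\mathcal S_{U+\Delta}$ with $r=\lfloor\log M/(4\log(\Delta+1))\rfloor$. Each $v_i$ depends on at most $k=(\Delta+1)^{2r+2}\le C\sqrt M$ coordinates. Using (3) with $B=CU$ and $H=3^rkM$, we obtain
$$\mathbb E\,\mathcal E(U)\le CU^2m/r+CUmM^{-1/4}\sqrt{\log M}.$$
We may also apply (3) directly to $V$, with $B=CUm$, $k\le Cm$ and $H=M$. The two estimates give
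$$\mathbb E\,\mathcal E(U)\le CU^2m\eta.$$

**Step 2: value functions.** Let $w$ result from an action at $s$. If the action is optimal under $F$, then
$$(\widehat V-V)(s)\le\gamma\,\mathbb E_{\widehat F}(\widehat V-V)(w+d)-\gamma\,\mathrm{err}(w).$$
If it is optimal under $\widehat F$, the reverse inequality holds. Iterate each inequality. By (2) the remainders vanish, and therefore
$$\sup_{\mathcal S_U}|\widehat V-V|\le\mathcal E'(U):=\sum_{t\ge0}\gamma^{t}\,\mathcal E\big(CU(1+t)^2\big).$$
By Step 1, $\mathbb E\,\mathcal E'(U)\le CU^2m\eta$.

**Step 3: the learned rule.** Run $\xi$ from the empty state. By Lemma 2, its orders in period $t$ exceed $C_1(1+\Delta t)$ by a total of at most $C\varepsilon$. Thus $s_t$, $w_t$ and all $w_t+d$ lie within $\|\cdot\|_1$-distance $C(1+t)\varepsilon$ of $\mathcal S_{U_t}$, where $U_t=C(1+t)^2$.

Now write
$$Q-V=(Q-\widehat Q)+(\widehat Q-\widehat V)+(\widehat V-V),$$
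and note that $Q-\widehat Q=\gamma\,\mathrm{err}(w)+\gamma\,\mathbb E_{\widehat F}(V-\widehat V)(w+d)$. Both $\mathrm{err}$ and $\widehat V-V$ are $2L_v$-Lipschitz. Hence, given the sample,
$$\begin{aligned}
V_\alpha^\xi(0;F)-V(0)&=\sum_t\gamma^t\,\mathbb E\big[Q(s_t,a_t)-V(s_t)\big]\\
&\le\sum_t\gamma^t\big[\mathcal E(U_t)+2\mathcal E'(U_t)+C(1+t)\varepsilon\big].
\end{aligned}$$
The expectation of the last expression is at most $Cm\eta+C\varepsilon$.

**Step 4: damping.** By (2), an optimal plan for the real system has $\|a_t\|_\infty\le C(1+t)$. Capping its orders at $\bar z$ changes each of them by at most $C(1+t)^2/\bar z$. Capping and damping together change each coordinate of $\ell_t$ by at most $C(1+t)^3/\sqrt M$. Lemma 1 therefore gives
$$V(0)\le V^*(0;F)+Cm/\sqrt M.$$
Combining this with Step 3, identity (1) and $M^{-1/2}\le C\eta$ proves the theorem. □

### B.4 Proof of Theorem 3

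**Proof Roadmap.** We reduce the control problem of Appendix A to a static problem, following the stochastic programming bound of [4]. We then identify the unique solution of the sample problem and compute its true cost. Finally, we construct the query schemes.

Let $G$ be a distribution on scenarios, and draw $\omega,\omega'$ independently from $G$. Put
$$\zeta=\bar\alpha\zeta^\omega+\zeta^{\omega'},\qquad \rho=\bar\alpha\mathbf 1\{\omega\ne0\}+\mathbf 1\{\omega'\ne0\}.$$
Define the finite convex functions
$$\phi(I)=\min\{h^\top x+b^\top u:\ x-A^\top u=I,\ x,u\ge0\},\qquad J_\alpha(S;G)=\mathbb E\,\phi(S-\zeta).$$
Let $n_g$ and $n_s$ be the numbers of gates and stock wires. With $\nu(t)=9t^++t^-$, define the *baseline*
$$B_\alpha(G)=K^2n_g\,\mathbb E\rho+Kn_s\,\mathbb E\nu(\rho-1).$$

Call a sample *typical* if it contains $\star$ exactly once and its fraction of nonzero scenarios lies in $[1/8,1/4]$. The first condition has probability $(1-1/M)^{M-1}\ge1/e$. The probability of the second tends to 1. For large $M$, the sample is therefore typical with probability at least $1/3$.

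**Lemma 3 (Static Reduction).** *Let $\bar z\ge4\Delta_0+1$. There are vectors $S_t$, determined by the state and action in period $t$, such that every feasible policy $\pi$ satisfies*
$$V_\alpha^\pi(0;G)\ge\gamma\,\mathbb E_G[b^\top d]+\sum_{t\ge0}\gamma^{t+2}\,\mathbb E J_\alpha(S_t;G).$$
*For each $S\in[0,1]^n$, some feasible policy has $S_t\equiv S$ and attains equality.*

**Proposition 1 (Overfitting).** *Let $M\ge30$, $M\le N\le2M$ and $\alpha\le1/2$. For a typical sample, let $\hat v_k=1$ if query $k$ is absent from the sample, and $\hat v_k=0$ otherwise. Then:*

*(i) $J_\alpha(S;F)\ge B_\alpha(F)$ for all $S$, and $J_0(S^{\mathbf 0};F)\le B_0(F)+4$.*

*(ii) $S^{\hat v}$ is the unique minimizer of $J_\alpha(\cdot;\widehat F)$.*

*(iii) $J_\alpha(S^{\hat v};F)\ge B_\alpha(F)+\frac38W$.*

**Proposition 2 (Schemes).**

*(i) For each power of two $N\ge2$, there is a scheme with $W=2^{N-1}$ and size $O(W\log N)$.*

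*(ii) For each integer $j\ge1$ and infinitely many $N$, there is a scheme with $W=N^{1+1/j}$ and size $O_j(W\log^{j+2}N)$.*

*Proof of Theorem 3.* Fix a typical sample, and apply Lemma 3 under $\widehat F$. By Proposition 1(ii), the first action of any $\varepsilon$-SAA policy satisfies
$$J_\alpha(S_0;\widehat F)\le J_\alpha(S^{\hat v};\widehat F)+\varepsilon/\gamma^2 .$$
When a finite convex function has a unique minimizer, its near-minimizers converge to that point as the tolerance tends to zero. The function $J_\alpha(\cdot;F)$ is continuous, and there are finitely many samples. Hence there is an $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ implies
$$J_\alpha(S_0;F)\ge J_\alpha(S^{\hat v};F)-1.$$

By (1), Lemma 3 and Proposition 1,
$$\begin{aligned}
V^{\hat\pi}(0;F)&\ge\gamma\,\mathbb E[b^\top d]+\frac{\gamma^2}{1-\gamma}B_\alpha(F)+\gamma^2\Big(\frac38W-1\Big),\\
V^*(0;F)&\le\gamma\,\mathbb E[b^\top d]+\frac{\gamma^2}{1-\gamma}\big(B_0(F)+4\big).
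\end{aligned}$$
Since $|B_\alpha(F)-B_0(F)|\le C\alpha m$ and $m\ge M$, we conclude that
$$\frac{\mathrm{Gap}}m\ge\frac{3\gamma^2}{8}\cdot\frac Wm-\frac C{\sqrt M}.$$
For part (i), use Proposition 2(i) with $N$ the power of two in $[M,2M)$. For part (ii), use Proposition 2(ii) with $M=N$. □

### B.5 The Reduction Arguments

*Proof of Lemma 3.* Put $\beta=2A^\top\mathbf 1$. Then $A^\top d_t=\beta+\zeta_t$, where $\zeta_t$ is the vector of the scenario in period $t$. The net inventory $I_t=x_t-A^\top\tilde u_t$ satisfies
$$I_{t+1}=\bar\alpha I_t+R_t-\beta-\zeta_{t+1},\qquad R_{t+1}=z_t.$$
Define $S_t=\bar\alpha^2I_t+\bar\alpha R_t+z_t-(1+\bar\alpha)\beta$. Then
$$I_{t+2}=S_t-\bar\alpha\zeta_{t+1}-\zeta_{t+2}.$$
From the empty state, periods 0 and 1 cost $0$ and $b^\top d_1$ under every policy. Period $t+2$ costs at least $\phi(I_{t+2})$. This proves the inequality.

To keep $S_t\equiv S$, order
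$$z_0=S+(1+\bar\alpha)\beta,\qquad z_t=\alpha S+\beta+\bar\alpha^2\zeta_t\quad(t\ge1).$$
These orders lie in $[0,4\Delta_0+1]^n$, and $I_t\ge-2\cdot\mathbf 1$ for $t\ge2$.

A minimizer $(x,u)$ in $\phi(I_t)$ has $u\le2\cdot\mathbf 1$. Otherwise every component of some product with $u_i>2$ would have positive leftover, and lowering $u_i$ would lower the cost. Since $\tilde u_t\ge d_t\ge2\cdot\mathbf 1$, the assembly $y_t=\tilde u_t-u$ is feasible, and it costs exactly $\phi(I_t)$. □

### B.6 The Rigidity Arguments

Fix $S$. For each pair $(\omega,\omega')$, fix nonnegative backlogs of the gate products, which we call *masses*. We use the following notation.

- $\mu_g$ is the total mass at gate $g$.
- $\mu_g(\sigma)$ is the part of that mass in mode $\sigma$.
- $\mu_g(e,i)$ is the part that gives wire $e$ the label $i$.
- $\mathrm{mk}$ is the total marked mass.
- $f_j$ equals $\zeta_j-S_j$ minus the total mass of gate products using component $j$.

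The best backlog for the single product of $j$ is $f_j^+$, which leaves inventory $f_j^-$. Hence $\phi(S-\zeta)$ is the minimum over masses of
$$\mathrm{cost}=K^2\sum_g\mu_g+3K^2\sum_{j\text{ inner}}|f_j|+K\sum_{e\text{ stock}}\big[\nu(f_{e,0})+\nu(f_{e,1})\big]+\mathrm{mk}.\tag{4}$$

For a stock wire $e$, put $\tau_e=S_{e,0}+S_{e,1}$ and
$$\chi_e=\nu(f_{e,0})+\nu(f_{e,1})-\nu(f_{e,0}+f_{e,1})=10\big[f_{e,0}^++f_{e,1}^+-(f_{e,0}+f_{e,1})^+\big]\ge0 .$$
The *defect* $\delta_g$ of a gate is the sum of $|S_j|+|f_j|$ over its mode components and the components of its inner wires. If the gate has a stock wire $e$, we add $|\tau_e-1|+\chi_e$.

**Lemma 4 (Rigidity).** *If the absolute constant $K$ is large enough, then for $\alpha\le1/2$ and $\theta:=G(\omega\ne0)\in[1/8,1/4]$,*
$$\mathbb E[\mathrm{cost}]\ge B_\alpha(G)+15\sum_g\mathbb E\delta_g+\mathbb E[\mathrm{mk}].$$

*Proof.* Put $\bar S_g=\sum_\sigma S_{g,\sigma}$ and $\bar f_g=\sum_\sigma|f_{g,\sigma}|$. Since $0\le\mu_g=\rho-\bar S_g-\sum_\sigma f_{g,\sigma}$, we have
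$$\mu_g\ge|\rho-\bar S_g|-\bar f_g,\qquad|\mu_g-\rho|\le|\bar S_g|+\bar f_g .$$
Since $\mathbb P(\rho=0)\ge9/16$, we also have $\mathbb E|\rho-\bar S_g|\ge\mathbb E\rho+|\bar S_g|/8$.

A stock wire $e$ at $g$ has $f_{e,0}+f_{e,1}=2\rho-\tau_e-\mu_g$. The function $\nu$ is 9-Lipschitz, so
$$\nu(f_{e,0})+\nu(f_{e,1})\ge\chi_e+\nu(\rho-\tau_e)-9(|\bar S_g|+\bar f_g).$$
At $\tau=1$, the convex function $\tau\mapsto\mathbb E\nu(\rho-\tau)$ has right derivative $1-10\theta^2\ge3/8$ and left derivative at most $1-10\theta\le-1/4$. Hence
$$\mathbb E\nu(\rho-\tau_e)\ge\mathbb E\nu(\rho-1)+|\tau_e-1|/4.$$

For $K\ge80$, substituting these bounds in (4) gives $\mathbb E[\mathrm{cost}]\ge B_\alpha(G)+\frac K4\mathcal D+\mathbb E[\mathrm{mk}]$, where
$$\mathcal D=\sum_g|\bar S_g|+\sum_{j\text{ inner}}\mathbb E|f_j|+\sum_{e\text{ stock}}\big(|\tau_e-1|+\mathbb E\chi_e\big).$$

On the event $\rho=0$ we have $\zeta=0$. There, each inner component satisfies $|S_j|\le|f_j|+\sum_g(|\bar S_g|+\bar f_g)$, with the sum over the at most two gates incident to $j$. This event has probability at least $9/16$, and each gate has boundedly many components. Therefore $\sum_g\mathbb E\delta_g\le C_0\mathcal D$ for an absolute constant $C_0$ that does not involve $K$. Take $K\ge\max\{80,60C_0\}$. □

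**Lemma 5 (Local Consistency).** *For every pair of scenarios and every bit $i$:*

*(a) $\sum_\sigma|\mu_g(\sigma)-\zeta_{g,\sigma}|\le\delta_g$.*

*(b) If the inner wire $e$ has tail $g'$ and head $g$, then $|\mu_{g'}(e,i)-\mu_g(e,i)|\le\delta_g$.*

*(c) If $e$ is the stock wire of $g$, then $\mu_g(e,i)\le S_{e,i}+(\rho-1)^++2\delta_g$.*

*Proof.* Part (a) follows from $\zeta_{g,\sigma}-\mu_g(\sigma)=S_{g,\sigma}+f_{g,\sigma}$. In particular, $|\rho-\mu_g|$ is bounded by the terms of $\delta_g$ that belong to mode components. Part (b) then follows from
$$f_{e,i}+S_{e,i}=(\rho-\mu_g)+\mu_g(e,i)-\mu_{g'}(e,i).$$
For (c), the same identity without the tail term gives $\mu_g(e,i)=S_{e,i}+f_{e,i}+\mu_g-\rho$. It remains to note that
$$f_{e,i}\le(f_{e,0}+f_{e,1})^++\chi_e\le(\rho-1)^++|\tau_e-1|+|\rho-\mu_g|+\chi_e.\qquad\square$$

*Proof of Proposition 1.* We first describe masses that attain the baseline. Let $S=S^v$. In a nonzero scenario, label all wires by the correct computation on input $v$. This labeling is allowed in scenario $\star$, and it is allowed in scenario $k$ when $v_k=0$.

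For a pair of such scenarios, give the corresponding gate products mass $\bar\alpha$ for $\omega$ and mass 1 for $\omega'$. Scenario 0 contributes no mass. Then $\mu_g=\rho$ at every gate, all inner $f_j$ vanish, and the two values of $f$ on each stock wire are $\rho-1$ and $0$. Thus
$$\mathrm{cost}=K^2n_g\rho+Kn_s\nu(\rho-1)+\mathrm{mk}.\tag{5}$$

At a memory gate, we may further flip the stock label on an amount $t\le(\rho-1)^+$ of the mass in mode *set*, keeping its output label. The two values of $f$ become $\rho-1-t$ and $t$, so (5) still holds.

*Proof of Assertion (i).* The first claim follows from Lemma 4. For the second, use (5) with $v=\mathbf 0$ and $\alpha=0$. The expected marked mass is $2N/M\le4$.

*Proof of Assertion (ii).* Here all expectations are under $\widehat F$. Let $Z$ be the set of queries in the sample, which is nonempty. Put
$$\rho_\star=\bar\alpha\mathbf 1\{\omega=\star\}+\mathbf 1\{\omega'=\star\},\qquad\Psi(t)=\mathbb E\big(\rho_\star-(\rho-1)^+-t\big)^+ .$$
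The event $\rho_\star>0$ has probability at most $2/M$, and the pair $(0,\star)$ has probability at least $3/(4M)$. Therefore
$$\Psi(t)\ge\Psi(0)-\frac{2t^+}M,\qquad\Psi(t)\ge\frac{3(1-t)^+}{4M}.\tag{6}$$

At $S^{\hat v}$, use the masses in (5) and flip the amount $\min\{\rho_\star,(\rho-1)^+\}$ at each $g_k$ with $k\in Z$. This gives
$$J_\alpha(S^{\hat v};\widehat F)\le B_\alpha(\widehat F)+|Z|\Psi(0).\tag{7}$$

Now take any $S$ with optimal masses, and put $t_k=S_{e_k,1}$. The marked mass at $g_k$ is nonnegative. It is also at least the mass in mode *set* minus $\mu_{g_k}(e_k,1)$. By Lemma 5(a) and (c), its expectation is at least $\Psi(t_k)-3\mathbb E\delta_{g_k}$.

For $k\in Z$, the pair $(0,k)$ has probability at least $3/(4M)$ and selects *reset* at $g_k$. In that pair,
$$1-\delta_{g_k}\le\mu_{g_k}(e_k,0)\le\tau_{e_k}-t_k+2\delta_{g_k}\le1-t_k+3\delta_{g_k}.$$
Hence $\mathbb E\delta_{g_k}\ge3t_k^+/(16M)$, and so $2t_k^+/M\le11\,\mathbb E\delta_{g_k}$. Lemma 4 and (6) now give
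$$J_\alpha(S;\widehat F)\ge B_\alpha(\widehat F)+|Z|\Psi(0)+\sum_g\mathbb E\delta_g+\frac3{4M}\sum_{k\notin Z}(1-t_k)^+ .$$

Comparison with (7) shows that $S^{\hat v}$ is a minimizer. It also shows that any minimizer $S$ has zero defects in every pair of positive probability, with $t_k\ge1$ for $k\notin Z$ and $t_k\le0$ for $k\in Z$.

Zero defects force $S_j=0$ on inner components and $\tau_e=1$ on stock wires. Lemma 5(c), applied to the pair $(0,0)$, gives $S_{e,i}\ge0$. Hence $S$ agrees with $S^{\hat v}$ on the memory stock wires.

Finally, take a pair $(0,k)$ with $k\in Z$. By Lemma 5(a) and (c), each memory gate $g_l$ places its whole unit mass on output label $\hat v_l$. By Lemma 5(b) and induction along the encoder, each comparator places its whole unit mass on the corresponding bit $i$ of $\mathsf E(\hat v)$. Lemma 5(c) then gives $S_{e,i}\ge1$ on its stock wire. Thus $S=S^{\hat v}$.

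*Proof of Assertion (iii).* Take $S=S^{\hat v}$, a pair $(0,k)$ with $k\notin Z$, and any masses. Compute the correct label of each decoder wire from $\mathsf E(\hat v)$ under the switch setting for $k$. Mass on the opposite label is called *wrong*. Lemma 5 gives four facts.

- A comparator $g$ places wrong mass at most $2\delta_g$ on its decoder wire.
- Along a wire with head $g$, the wrong mass grows by at most $\delta_g$.
- At a decoder gate $g$, the wrong mass summed over outputs exceeds that summed over inputs by at most $2\delta_g$. Indeed, in the selected mode an XOR or switch has no more wrong outputs than wrong inputs, and any other mode carries mass at most $\delta_g$.
- A terminal $g$ has wrong mass at least $1-\delta_g$, because its correct label is $\hat v_k=1$ and mode *test* allows only 0.

Each wire is used exactly once, so these inequalities telescope to
$$W\le4\sum_g\delta_g.$$
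Since $|Z|\le M/4\le N/4$, such pairs have $F$-probability at least $\frac45\cdot\frac34\big(\frac15-\frac1M\big)\ge\frac1{10}$. By Lemma 4, the cost exceeds the baseline by at least $15\cdot\frac1{10}\cdot\frac W4=\frac38W$. □

### B.7 The Coding Arguments

The two codes below and their decoding identities are classical [11]. We need to control the cost of routing. One layer of switches can either apply or skip a given involution of the positions, using one switch for each transposed pair.

*Proof of Proposition 2.*

*Proof of Assertion (i).* Identify the queries with $\mathbb F_2^{\log_2N}$. Index the codeword by vectors $a\in\mathbb F_2^N$, and put
$$\mathsf E(v)_a=\sum_l a_lv_l.$$
Adding one message bit at a time computes this codeword with $O(2^N)$ XOR and copy gates.

For a query $k$, define the involution $\pi_k$ of positions by $(\pi_ka)_l=a_{l+k}$. Since $\pi_k\pi_{k'}=\pi_{k+k'}$, one layer of switches for each of the $\log_2N$ basis vectors realizes every $\pi_k$. After these layers, position $a$ carries $\sum_la_lv_{l+k}$.

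Now XOR each pair of positions that differ only in the coordinate $l=0$. All $2^{N-1}$ outputs equal $v_k$, and the size is $O(2^N\log N)$.

*Proof of Assertion (ii).* Let $r\ge2$ be a power of two and put $q=r^{j+1}$. Choose $I\subset\mathbb F_q$ with $|I|=q/r$. Identify the queries with $I^r$, so that $N=r^{jr}$.

Let $P$ be the polynomial in $r$ variables, with individual degrees below $|I|$, such that $P(k)=v_k$ on $I^r$. Its total degree is at most $q-r\le q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Since the characteristic is two,
$$v_k=\sum_{t\ne0}P(k+ta)\qquad\text{for all }a\in\mathbb F_q^r .$$

Fix an $\mathbb F_2$-linear map $\varphi:\mathbb F_q\to\mathbb F_2$ with $\varphi(1)=1$. For $t\ne0$ and $a\in\mathbb F_q^r$, put
$$\mathsf E(v)_{t,a}=\varphi(P(ta)).$$
To answer query $k$, translate block $t$ by $k/t$. This takes $r\log_2q$ layers of switches, one for each vector in an $\mathbb F_2$-basis of $\mathbb F_q^r$. Position $(t,a)$ then carries $\varphi(P(k+ta))$. Taking the XOR over $t$ gives $W=q^r=N^{1+1/j}$ outputs, all equal to $v_k$. The decoder has size $O(q^{r+1}r\log q)$.

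The encoder extends $v$ to $\mathbb F_q^r$ one variable at a time. Each of its $r$ rounds applies at most $q^{r-1}$ binary linear maps from $|I|\log_2q$ bits to $q\log_2q$ bits. Including the evaluation of $\varphi$ and the copying into blocks, its size is $O(q^{r+1}\log^2q)$. The total size is therefore $O_j(Wr^{j+2}\log r)=O_j(W\log^{j+2}N)$. □

### B.8 Proof of Corollary 1

Since $\mathrm{Gap}\ge0$, Assertion (i) follows from Theorems 2 and 3(i).

For Assertion (ii), Theorem 2 and the inequality $\min\{1,\sqrt t\}\le t^{\theta_2}$ give
$$\mathbb E[\mathrm{Gap}]\le Cm\Big(\frac{m\log M}{M}\Big)^{\theta_2}+C\varepsilon.$$
Markov's inequality then proves the guarantee whenever $\theta_1\ge1+\theta_2$.

Conversely, suppose the guarantee holds. Apply it to the instances of Theorem 3(ii), with any $\varepsilon\le\min\{1,\varepsilon_0\}$. The two events intersect because $\frac34+\frac13>1$. Since $V^*(0;F)\le Cm$ and $m\le p\le Cm$, we obtain
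$$m^{\theta_1-1}\ge M^{\theta_2-o(1)}.$$
Together with $M\le m\le M^{1+1/j+o(1)}$, this forces $(\theta_1-1)(1+1/j)\ge\theta_2$. Letting $j\to\infty$ gives $\theta_1\ge1+\theta_2$. □
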